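# Optimal Worst-Case Number of Binary Variables for Approximating Signal Temporal Logic Constraints on Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical signal temporal logic (STL) control replaces a continuous-time problem by a mixed-integer linear program (MILP). We determine how many binary variables such a program needs if it must be sound and must reproduce, within $\varepsilon$, every output that satisfies the formula with robustness $\varepsilon$. The plant is a linear system whose input set is a polytope with the origin in its interior. Let $r_j$ be the least $k$ for which the first $k$ Markov parameters have joint rank at least $j$, and assume $r_1<\infty$. In the worst case over formulas and initial states, each held fixed as $\varepsilon\to0$, the optimal number has order $\varepsilon^{-1/r_1}$. The lower bound allows arbitrary convex constraints, any number of continuous variables, and any continuous map from solutions to outputs. If this map is affine and the formulas contain neither until nor singleton time intervals, the optimal order is $\varepsilon^{-1/r_2}$, or $\log(1/\varepsilon)$ when $r_2=\infty$. The upper bounds are attained by MILPs of size polynomial in $1/\varepsilon$.

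## I. Introduction

Signal temporal logic states timed requirements on the signals of a dynamical system, and these requirements are commonly enforced through an MILP. Pirastehzad and Besselink [1] carry this approach to continuous-time linear systems in three steps: they discretize the system and the formula, plan in discrete time, and execute the plan as a piecewise polynomial input. Their program has a binary variable for each predicate and each sample.

Fixing the binary variables leaves a convex problem, so their number measures the combinatorial part of the task. This paper asks how far that number can be lowered, at a given accuracy, by any choice of sampling, model, polynomial degree or logical encoding.

### A. Related Works

The encoding used in [1] originates in [2]. Kurtz and Lin [3] encode each disjunction with logarithmically many binary variables, but a disjunction under an always operator is still repeated at every sample. In continuous time, inter-sample guarantees have been obtained from barrier functions [4], timed waypoints [5], variable time intervals [6] and splines [7]. Binary variables are also counted in recent work on spatiotemporal robustness [8]. These counts are upper bounds for particular encodings. We know of no earlier lower bound in terms of the accuracy that applies to all encodings of a continuous-time STL constraint.

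In optimization, lower bounds on the number of integer variables come from the midpoint lemma of Lubin, Vielma and Zadik [9], which is the model for our counting argument. We also borrow the counting of connected components from algebraic complexity [10], the difference coding of smooth functions from Kolmogorov and Tikhomirov [11], and the bounded variability of nonsingular temporal operators from Alur, Feder and Henzinger [12].

### B. Contributions

We study sound encodings that approximate within $\varepsilon$ every output of robustness at least $\varepsilon$. This property makes an encoding near-optimal for every Lipschitz cost attached to it. It is stronger than preserving feasibility, and our lower bounds do not concern feasibility alone. The assumptions are those stated in the abstract.

First, we encode every formula with $O(\varepsilon^{-1/r_1})$ binary variables (Theorem 1). For every system we give one formula that needs this many, even if the sampling instants are decision variables (Theorem 3).

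Second, we treat arbitrarily nested always and eventually operators with intervals of positive length. For affine execution, as in [1], the optimal worst-case order is then $\varepsilon^{-1/r_2}$, or $\log(1/\varepsilon)$ if $r_2=\infty$ (Theorems 2 and 4). The fastest output direction therefore costs no power of $1/\varepsilon$. When $r_2<\infty$, allowing until restores the order $\varepsilon^{-1/r_1}$ (Theorem 5).

Third, we show that the worst-case exponent $1/r_1$ is not peculiar to mixed-integer programming. For one formula, every deterministic method that attains the same accuracy for black-box convex costs makes $2^{\Omega(\varepsilon^{-1/r_1})}$ queries (Theorem 6).

The scheme of [1] uses $\Omega(1/\varepsilon)$ binary variables in the worst case, whatever its degree and model (Proposition 1). For the full syntax, the order $1/\varepsilon$ can thus be improved exactly when $r_1\ge2$.

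Section II states the problem. Sections III and IV prove the upper bounds, and Section V the lower bounds. Section VI gives examples, and Section VII concludes.

### C. Notation

We write $\llbracket i,j\rrbracket$ for an integer interval, $|\cdot|$ for the maximum norm, and $\|\cdot\|$ for the supremum norm of a signal. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the system, the initial state and the formula, but not on $\varepsilon$, which is sufficiently small.

## II. Problem Statement

### A. Signal Temporal Logic Specifications

Consider
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0, \tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. An input is *admissible* if it is measurable and takes values in a compact convex polyhedron $\mathcal U\subset\mathbb R^m$ with $0\in\operatorname{int}\mathcal U$. Its output is then also called admissible.

Predicates have the form $\mu(y)>0$, where $\mu(y)=\gamma^\top y+\beta$ and $\|\gamma\|_1\le1$. Formulas are built from predicates and True by $\neg$, $\wedge$, $\vee$, $\mathrm G_{[t_1,t_2]}$, $\mathrm F_{[t_1,t_2]}$ and $\mathrm U_{[t_1,t_2]}$, with rational $0\le t_1\le t_2$. We use the semantics of [1]. In particular, $\psi_1\mathrm U_{[t_1,t_2]}\psi_2$ holds at $t$ if $\psi_2$ holds at some $t'\in[t+t_1,t+t_2]$ and $\psi_1$ holds throughout $[t,t']$. Signals are defined on $[0,H]$, where $H>0$ is the horizon of the formula $\mathfrak S$.

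The *robustness* $\rho(y)$ is obtained by evaluating $\mathfrak S$ at time $0$ with $\mu(y(t))$ for a predicate, $+\infty$ for True, a change of sign for negation, infima for conjunctions and universal quantifiers, and suprema for their duals [13]. If $\rho(y)>0$, then $y\models\mathfrak S$. We disregard formulas of infinite robustness, whose truth does not depend on the signal. Then
$$|\rho(y)-\rho(y')|\le\|y-y'\|. \tag{2}$$

A *window formula* is one whose only temporal operators are $\mathrm G_{[t_1,t_2]}$ and $\mathrm F_{[t_1,t_2]}$ with $t_1<t_2$. Nesting and Boolean operators are unrestricted.

### B. Encodings

**Definition 1.** An *encoding with $b$ binary variables* consists of a finite-dimensional convex set $\mathcal P_z$, possibly empty, for each $z\in\{0,1\}^b$, and an execution map. This map assigns an admissible input to each pair $(z,\xi)$ with $\xi\in\mathcal P_z$, so that the output depends continuously on $\xi$. The encoding is *affine* if the output depends affinely on $\xi$ for each $z$. It is an *$\varepsilon$-encoding* of $\mathfrak S$ if

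1. every executed output satisfies $\mathfrak S$;
2. every admissible output $y^*$ with $\rho(y^*)\ge\varepsilon$ is within distance $\varepsilon$ of an executed output.

The execution map of [1] is affine. Timed waypoints give continuous maps that need not be affine. Bounded integer variables are counted through their binary expansions.

For every 1-Lipschitz cost $J$, the second condition gives
$$\inf_{y\text{ executed}}J(y)\le\inf\{J(y^*): y^*\text{ admissible},\ \rho(y^*)\ge\varepsilon\}+\varepsilon. \tag{3}$$
Conversely, a sound encoding that satisfies (3) for the convex costs $\|y-y^*\|$ is a $2\varepsilon$-encoding. Some requirement of this kind is necessary, since a program that stores one solution preserves feasibility with $b=0$.

*Problem.* Determine the least number of binary variables of an $\varepsilon$-encoding as $\varepsilon\to0$, in the worst case over fixed pairs $(\mathfrak S,x_0)$.

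### C. Structural Indices

Let $M_0=0$ and
$$M_k=\begin{bmatrix}CB&CAB&\cdots&CA^{k-1}B\end{bmatrix},\qquad r_j=\min\{k:\operatorname{rank}M_k\ge j\},$$
with $\min\emptyset=\infty$. Thus $r_1\le r_2\le r_3$, and $r_1$ is the smallest relative degree of an output. When $r=\infty$, we read $M_{r-1}$ as $M_n$. We assume $r_1<\infty$ throughout, since otherwise the input does not affect the output.

## III. Discretization

### A. Sampling

Let $\tau$ divide all time bounds, and put $\ell=H/\tau$ and $y_i=y(i\tau)$. As in [1], dividing the time bounds by $\tau$ gives a discrete-time formula. We denote its robustness on $(y_0,\dots,y_\ell)$ by $\rho_d(y)$. The following standard estimates relate the two problems.

**Lemma 1.** There is a constant $L\ge1$, independent of $\tau$, such that $|\rho(y)-\rho_d(y)|\le L\tau$ for every admissible output. Moreover, replacing an admissible input by its mean on each sampling interval changes the output by at most $L\tau$.

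*Proof.* The map $t\mapsto i=\lfloor t/\tau\rfloor$ sends $[t+t_1,t+t_2]$ onto $\llbracket i+t_1/\tau,i+t_2/\tau\rrbracket$, and $[t,t']$ onto $\llbracket i,i'\rrbracket$. By induction on the formula, the step signal $t\mapsto y_{\lfloor t/\tau\rfloor}$ has robustness exactly $\rho_d(y)$. Admissible outputs are uniformly Lipschitz, so (2) gives the first claim.

The averaged input $\bar u$ is admissible, and $\int_0^t(u-\bar u)=O(\tau)$. Integration by parts in the variation-of-constants formula gives the second claim. ∎

Fix a small constant $\alpha\in(0,1/8]$, and take $\tau$ of order $\varepsilon$ with $L\tau\le\alpha\varepsilon$. Our MILPs have continuous variables $u_0,\dots,u_{\ell-1}\in\mathcal U$, executed by zero-order hold. The samples $y_i$ are affine in these variables. By Lemma 1 and (2), we obtain an affine $\varepsilon$-encoding once the remaining constraints ensure the following.

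- **(S)** Every feasible point has $\rho_d(y)\ge\varepsilon/4$.
- **(C)** Every input sequence in $\mathcal U$ with $\rho_d(y)\ge3\varepsilon/4$ extends to a feasible point.

### B. Output Coding

Slow outputs can be described by few bits. The construction below is that of [11], arranged so that the decoded signal is affine in the bits.

**Lemma 2.** Let $r<\infty$, and let $s=Py+s^\circ$, where $PM_{r-1}=0$ and $s^\circ$ is constant. There is a signal $\hat s$, depending affinely on $O(\varepsilon^{-1/r})$ bits, such that every admissible output satisfies $\|s-\hat s\|\le\alpha\varepsilon$ for some choice of the bits. The signal $\hat s$ is a polynomial of degree less than $r$ on each of $O(\varepsilon^{-1/r})$ fixed intervals.

*Proof.* We treat each coordinate separately. Its Taylor polynomial of degree $r-1$ at $0$ does not depend on the input. Subtract it, and extend the remainder $g$ by zero to negative times. Then $|g^{(r)}|\le M$ almost everywhere, with $M$ independent of the input.

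Let $\delta=H/K$ for an integer $K$, and let $n_k$ be an integer nearest to $g(k\delta)/\delta^r$. Then $n_k=0$ for $k\le0$, and the $r$-th backward differences of $(n_k)$ are integers of modulus at most $M+2^{r-1}$. Encode each of these $K$ differences by $O(1)$ bits. Every $n_k$ is an affine function of the bits.

On the $k$-th interval of length $\delta$, interpolate the values $\delta^rn_j$ at the nodes $j\delta$, $j\in\llbracket k-r+1,k\rrbracket$, and add back the Taylor polynomial. The interpolation and rounding errors are $O(\delta^r)$, so $K=O(\varepsilon^{-1/r})$ suffices. ∎

If $PM_n=0$, then $s$ is a known analytic function, and we take $\hat s=s$ without any bits.

## IV. Planning with Few Binary Variables

### A. Logical Constraints

A Boolean circuit fed by binary variables needs no further binary variables. A negation is $1-g$, and a conjunction $g=g_1\wedge g_2$ is enforced by
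$$0\le g\le g_1,\qquad g\le g_2,\qquad g\ge g_1+g_2-1.$$
Every gate then takes its correct Boolean value, even when declared continuous.

We may also test the sign of a real affine function of $b$ bits. Indeed, every linear threshold function of $b$ bits has integer weights of $O(b\log b)$ binary digits [14], and hence a circuit of polynomial size. Finally, a gate can switch a linear inequality in bounded variables on or off through a big-$M$ constraint.

### B. Arbitrary Formulas

**Theorem 1.** For every $x_0$, every formula has an affine $\varepsilon$-encoding with $O(\varepsilon^{-1/r_1})$ binary variables. It is an MILP whose number of variables and constraints is polynomial in $1/\varepsilon$.

*Proof.* Apply Lemma 2 with $s=y$ and $r=r_1$, and impose
$$|y_i-\hat y_i|\le\alpha\varepsilon\quad(0\le i\le\ell),\qquad\rho_d(\hat y)>\varepsilon/2.$$
The number $\rho_d(\hat y)$ is obtained from the values $\pm\mu(\hat y_i)$ by polynomially many minima and maxima. The last condition is therefore computed from the bits by a circuit of polynomial size. Both (S) and (C) follow from $|\rho_d(y)-\rho_d(\hat y)|\le\varepsilon/8$. ∎

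### C. Window Formulas

For a window formula, move all negations to the predicates and replace $\neg(\mu>0)$ by $-\mu>0$. This *positive form* has the same robustness. Let $\mu_1,\dots,\mu_q$ be its predicate functions. A *labeling* assigns a truth value to each predicate at each instant. Since $\rho_d$ consists of finite minima and maxima, $\rho_d(y)\ge c$ holds exactly when the labeling "$\mu_k(y_i)\ge c$" satisfies the discrete-time formula.

We first show that the temporal operators cost only logarithmically many bits.

**Lemma 3.** There is a set of *certificates*, each of $O(\log\ell)$ bits, with the following properties.

1. A certificate determines monotone Boolean functions $\theta_0,\dots,\theta_\ell$ of the predicates, and $\theta_i\ne\theta_{i+1}$ for only $O(1)$ indices $i$.
2. A labeling satisfies the formula if and only if, for some certificate, it satisfies $\theta_i$ at every instant $i$.
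3. A circuit of size polynomial in $\ell$ recognizes certificates and computes the $\theta_i$.

*Proof.* Each subformula is considered only at instants that leave room for its own horizon. Let $\chi$ be a temporal subformula with argument $\psi$ and discrete interval $I$. A certificate specifies a set $T_\chi$ that is a union of at most $\nu$ intervals, for a constant $\nu$ fixed below. If $\chi=\mathrm F_I\psi$, it also specifies a set $W_\chi$ of at most $\nu$ instants that meets $i+I$ for every $i\in T_\chi$. If $\chi=\mathrm G_I\psi$, put $W_\chi=T_\chi+I$.

Let $\psi[i]$ be obtained from $\psi$ by replacing each outermost temporal subformula $\chi'$ by the truth value of $i\in T_{\chi'}$. Define $\theta_i$ as the conjunction of $\psi[i]$ over all $\chi$ with $i\in W_\chi$, together with $\mathfrak S[0]$ when $i=0$. Properties 1 and 3 are immediate. If a labeling satisfies all $\theta_i$, then induction and monotonicity show that each $\chi$ holds on $T_\chi$. Hence the formula holds.

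Conversely, take a satisfying labeling, and let $T_\chi$ be the truth set of $\chi$. For an eventually operator, let $W_\chi$ be an inclusion-minimal set of instants at which $\psi$ holds and which meets the required windows. The labeling satisfies the resulting $\theta_i$, so it remains to bound the sizes of these sets.

Each $I$ has length at least a fixed positive fraction of $\ell$. The truth set of $\mathrm F_I\psi$ is a union of translates of $-I$, clipped to its domain, so it has $O(1)$ components. The same holds for the set on which $\mathrm G_I\psi$ is false. If $w_1<w_2<w_3$ belong to a minimal $W_\chi$, then $w_3-w_1$ exceeds the length of $I$, since otherwise $w_2$ is redundant. A constant $\nu$ therefore suffices. ∎

If the positive form contains no disjunction, each $\theta_i$ is a constant or a conjunction of predicates. Imposing these predicates with margin $\varepsilon/2$ gives (S) and (C) with $O(\log(1/\varepsilon))$ binary variables.

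In general, we code all output directions except the fastest one. The remaining coordinate must lie in a union of intervals, and it can move to another interval only when their arrangement changes. Such changes occur at the rate of the slower outputs.

**Theorem 2.** For every $x_0$, every window formula has an affine $\varepsilon$-encoding with $O(\varepsilon^{-1/r_2})$ binary variables if $r_2<\infty$, and with $O(\log(1/\varepsilon))$ binary variables if $r_2=\infty$. It is an MILP whose number of variables and constraints is polynomial in $1/\varepsilon$.

*Proof.* Choose a nonzero vector $e$ whose span contains $\operatorname{Im}M_{r_2-1}$, and a linear function $f$ with $f(e)=1$. Write
$$\mu_k(y)=c_kf(y)+s_k(y),\qquad c_k=\gamma_k^\top e.$$
The linear part of $s=(s_1,\dots,s_q)$ annihilates $M_{r_2-1}$. Introduce the bits of a certificate and those of the code $\hat s$ from Section III-B. Impose $|s_k(y_i)-\hat s_{k,i}|\le\alpha\varepsilon$ for all $k$ and $i$.

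*Constraints on $f$.* Call predicate $k$ *active* at $(i,v)$ if $c_kv+\hat s_{k,i}>\varepsilon/2$. Let $D_i\subset\mathbb R$ be the set of $v$ whose active predicates satisfy $\theta_i$. This set is open because $\theta_i$ is monotone. The finite endpoints of its components are among the numbers
$$h_{k,i}=(\varepsilon/2-\hat s_{k,i})/c_k\qquad(c_k\ne0),$$
which are affine in the bits. Add two indices for the endpoints $\pm\infty$.

The *pattern* at $i$ consists of $\theta_i$, the signs of all finite differences $h_{k,i}-h_{k',i}$, and the activity of the predicates with $c_k=0$. It determines which pairs $(k,k')$ describe a component $(h_{k,i},h_{k',i})$ of $D_i$.

For $r_2<\infty$, the quantities whose signs enter the pattern are samples of piecewise polynomials of bounded degree with $O(\varepsilon^{-1/r_2})$ pieces. There are therefore at most $R=O(\varepsilon^{-1/r_2})$ maximal runs of constant pattern, uniformly in the bits. For $r_2=\infty$, each such quantity is a constant plus an analytic function independent of $\varepsilon$. That function has finitely many intervals of monotonicity on $[0,H]$, so $R=O(1)$.

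Introduce $O(R)$ further bits that list one pair $(k,k')$ for each run. A circuit of polynomial size computes the patterns, counts the runs, and selects the pair in force at each $i$. Require that this pair describe a component of $D_i$, and impose
$$h_{k,i}\le f(y_i)\le h_{k',i}. \tag{4}$$

*Proof of (S).* By (4), $f(y_i)$ lies in the closure of $D_i$. Hence the predicates with $c_kf(y_i)+\hat s_{k,i}\ge\varepsilon/2$ satisfy $\theta_i$. For each of them, $\mu_k(y_i)\ge3\varepsilon/8$. Lemma 3 gives $\rho_d(y)\ge3\varepsilon/8$.

*Proof of (C).* Let $\rho_d(y)\ge3\varepsilon/4$. Choose $\hat s$ within $\alpha\varepsilon$ of $s$, and a certificate for the labeling "$\mu_k(y_i)\ge3\varepsilon/4$". Put
$$\Delta=\frac{\varepsilon}{16\max\{1,|c_1|,\dots,|c_q|\}}.$$
A predicate labeled true at $i$ is active at every $v$ with $|v-f(y_i)|\le\Delta$. Thus $f(y_i)$ lies in a component $(h_{k,i},h_{k',i})$ of $D_i$, at distance greater than $\Delta$ from both endpoints.

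From $i$ to $i+1$, the value of $f$ and each finite endpoint change by $O(\alpha\varepsilon)$, with a constant independent of $\alpha$. Choose $\alpha$ so that each change is below $\Delta/2$. Then $h_{k,i+1}<f(y_{i+1})<h_{k',i+1}$. If the pattern is unchanged, this interval is a component of $D_{i+1}$. By induction, one pair serves for the whole run, and all constraints can be met. ∎

## V. Lower Bounds

### A. Counting Argument and Test Signals

Let $\mathcal Y$ be the set of continuous signals that satisfy the formula.

**Lemma 4.** Let $y^1,\dots,y^M$ be admissible outputs of robustness greater than $\varepsilon$.

1. If they lie in different path components of $\mathcal Y$, every $\varepsilon$-encoding has $b\ge\log_2M$.
2. Suppose that, for $i\ne j$, no segment joining a signal within $\varepsilon$ of $y^i$ to a signal within $\varepsilon$ of $y^j$ lies in $\mathcal Y$. Then every affine $\varepsilon$-encoding has $b\ge\log_2M$.

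*Proof.* Choose an executed output $\tilde y^i$ within $\varepsilon$ of each $y^i$. By (2), the segment from $y^i$ to $\tilde y^i$ lies in $\mathcal Y$. If $2^b<M$, two of the $\tilde y^i$ come from the same convex set $\mathcal P_z$. They are then joined by a path in $\mathcal Y$, which is a segment in the affine case. This contradicts the respective hypothesis. ∎

From now on $x_0=0$. The letters $f,s,g$ denote linear functions of the output, and $f\neq0$ abbreviates $f>0\vee-f>0$. We write predicates without normalizing them, which changes the margins below by constant factors. Our test outputs have an amplitude $a$, and the inequalities we use hold with slack proportional to $a$. We take $a$ to be a large constant multiple of $\varepsilon$. The robustness then exceeds $\varepsilon$, and the inequalities survive perturbations of size $\varepsilon$.

Fix a smooth ramp $\omega$ with values in $[0,1]$, equal to $0$ near $t=0$ and to $1$ for $t\ge1/2$. Fix also a smooth bump $\phi$, supported in $(0,1)$, that rises monotonically to $4$ and then falls monotonically. On its two passages through $[1,3]$, let $\phi$ be an affine function of $e^t$. All derivatives of positive order are then positive on the rising passage and negative on the falling one.

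For $\delta>0$, the $j$-th *slot* is $[1+j\delta,1+(j+1)\delta]$. For a word $\sigma=(\sigma_0,\sigma_1,\dots)$ with letters in $\{-1,0,1\}$, put
$$S_\sigma(t)=\sum_j\sigma_j\,\phi\big((t-1)/\delta-j\big).$$
The $r$-th derivative of $aS_\sigma$ is $O(a\delta^{-r})$. By Lemma 5 in the appendix, an output of relative degree $r$ can track such a signal with an input in $\frac12\mathcal U$ whenever
$$\delta^{-1}\le c\,a^{-1/r} \tag{5}$$
for a small constant $c>0$. Any fixed interval therefore holds $K=\Omega(\varepsilon^{-1/r})$ slots.

We use one topological convention. A path in an open set $\mathcal O$ whose endpoints lie in a convex subset $\mathcal O_0$ defines an element of $\pi_1(\mathcal O)$, obtained by closing it inside $\mathcal O_0$. Deformations in $\mathcal O$ that keep the endpoints in $\mathcal O_0$ preserve this element.

### B. Arbitrary Formulas

**Theorem 3.** There is a formula without until for which every $\varepsilon$-encoding, affine or not, has $\Omega(\varepsilon^{-1/r_1})$ binary variables.

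*Proof.* Let $f$ have relative degree $r_1$, and consider
$$\mathrm G_{[1,2]}\Big(\mathrm G_{[1,1]}(f\ne0)\vee\big(f\ne0\wedge\mathrm G_{[2,2]}(f\ne0)\big)\Big)\wedge\mathrm G_{[2,2]}(f>0)\wedge\mathrm G_{[3,3]}(f>0).$$
Put $w(t)=(f(t),f(t+1),f(t+2))$ for $t\in[1,2]$. The formula says that $w$ is a path in
$$\mathcal O=\{w\in\mathbb R^3: w_2\ne0\ \text{ or }\ w_1w_3\ne0\}$$
with endpoints in the half-space $w_2>0$. The set $\mathcal O$ consists of two half-spaces joined along the four open quadrants of the plane $w_2=0$. It is homotopy equivalent to a graph with two vertices and four parallel edges.

Let $\Gamma_0$ be the square loop
$$(1,1,1)\to(1,-1,1)\to(-1,-1,1)\to(-1,1,1)\to(1,1,1),$$
and obtain $\Gamma_1$ by exchanging $w_1$ and $w_3$. The loops descend through the same edge and return through two different other edges. They therefore belong to a free basis of $\pi_1(\mathcal O)$. Parametrize them smoothly, pausing at the corners.

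For $\sigma\in\{0,1\}^K$ and $\delta=1/K$, let $w$ traverse $a\Gamma_{\sigma_j}$ in slot $j$, and let $f=a\omega$ on $[0,1]$. This defines a smooth $f$ on $[0,4]$ with $\|f^{(r_1)}\|=O(aK^{r_1})$. By Lemma 5, it is realized by an admissible input with $K=\Omega(\varepsilon^{-1/r_1})$. It satisfies the formula with margin $a$. Different words give different elements of $\pi_1(\mathcal O)$, so the first part of Lemma 4 yields $b\ge K$. ∎

### C. Window Formulas

**Theorem 4.**

1. Some window formula requires $\Omega(\log(1/\varepsilon))$ binary variables in every affine $\varepsilon$-encoding.
2. If $r_2<\infty$, some window formula requires $\Omega(\varepsilon^{-1/r_2})$ binary variables in every affine $\varepsilon$-encoding.
3. If $r_3<\infty$, some window formula requires $\Omega(\varepsilon^{-1/r_2})$ binary variables in every $\varepsilon$-encoding.

*Proof.* *Part 1.* Let $f$ have relative degree $r_1$, and take $\mathrm F_{[1,2]}(f>0)$. With $\delta=1/K$, use $f=a(S_\sigma-3\omega)$, where $\sigma$ ranges over the $K$ unit vectors. Each output has margin $a$. The midpoint of any two has $f\le-a$ on $[1,2]$. Lemma 4 and (5) give $b\ge\log_2K=\Omega(\log(1/\varepsilon))$.

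*Construction of loops.* Let $r=r_2<\infty$. We use $K=\Omega(\varepsilon^{-1/r})$ slots filling $[1,1+\eta]$, where $\eta$ is a small rational constant. We claim that there are functions $f,s$ and, for each $\sigma\in\{-1,0,1\}^K$, an input in $\frac12\mathcal U$ such that
$$s=aS_\sigma,\qquad f\operatorname{sign}(\dot S_\sigma)\ge a\quad\text{whenever }1\le|S_\sigma|\le3. \tag{6}$$

If $r_1=r_2$, choose a two-row matrix $P$ and a two-column matrix $V$ with $PCA^{r-1}BV=I$, and put $(f,s)^\top=Py$. By Lemma 5, we can track $s=aS_\sigma$ and $f=\Lambda a\delta\dot S_\sigma$. A large constant $\Lambda$, depending only on $\phi$, gives (6).

If $d=r_2-r_1\ge1$, let $f$ have relative degree $r_1$. Let $s$ vanish on $\operatorname{Im}M_{r-1}$ but not on $\operatorname{Im}M_r$, so that it has relative degree $r$. Choose an input direction $V\in\mathbb R^m$ along which both relative degrees are attained, and track $s=aS_\sigma$. After multiplying $f$ by a nonzero constant, Lemma 5 gives
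$$f=aS_\sigma^{(d)}+O(a\delta^{1-d}).$$
On the passages in (6), the first term has the sign of $\dot S_\sigma$ and modulus $\Omega(a\delta^{-d})$. Hence (6) holds for small $\delta$.

In both cases, the columns of $CA^kBV$ with $k<r$ span a plane $E\subset\operatorname{Im}M_n$ on which $f$ and $s$ are linearly independent.

Every point of $\operatorname{Im}M_n$ is the value at time $1$ of an output $\bar y$ generated by a bounded input. We call $\bar y$ a *baseline*. For small $a$, adding $a\bar y$ to the outputs above keeps them admissible.

*Part 2.* Choose a baseline with $(f,s)=(0,-2)$ at time $1$. Choose $\eta$ so that both values vary by at most $1/4$ on $[1,1+\eta]$, and take
$$\mathrm G_{[1,1+\eta]}(f\ne0\vee s\ne0).$$
Add $a\bar y$ to the outputs (6) with $\sigma\in\{0,1\}^K$. If $\sigma_j=0$, the curve $(s,f)$ stays in $s<0$ during slot $j$. If $\sigma_j=1$, it passes successively through the half-planes
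$$s<0,\quad f>0,\quad s>0,\quad f<0,\quad s<0,$$
each with slack at least $3a/4$. It thus winds once around the origin.

Take two words that differ at $j$, and signals within $\varepsilon$ of their outputs. On slot $j$, the segment between the signals deforms one curve into the other while keeping the endpoints in $s<0$. The winding numbers differ, so some intermediate curve meets the origin. Lemma 4 gives $b\ge K$.

*Part 3.* Since $r_3<\infty$, some $g$ vanishes on $E$ but not on $\operatorname{Im}M_n$. Choose a baseline with $(f,s,g)=(0,0,2)$ at time $1$. By Lemma 5, the outputs (6) contribute $O(a\eta)$ to $g$, with a constant independent of $\eta$. Choose $\eta$ so that this contribution is at most $a/4$, and so that the three baseline values vary by at most $1/4$ on $[1-\eta,1+2\eta]$. Take
$$\begin{aligned}&\mathrm G_{[1,1+\eta]}\Big(g>0\wedge\big(f\ne0\vee(s\ne g\wedge s\ne-g)\big)\Big)\\&\qquad\wedge\ \mathrm G_{[1-\eta,1]}(-g<s<g)\ \wedge\ \mathrm G_{[1+\eta,1+2\eta]}(-g<s<g).\end{aligned}$$
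On $[1,1+\eta]$, a satisfying signal defines a path $\zeta=(s+\mathrm if)/g$ in $\mathbb C\setminus\{-1,1\}$ with endpoints in the strip $|\operatorname{Re}\zeta|<1$.

Add $a\bar y$ to the outputs (6) with $\sigma\in\{-1,1\}^K$. Then $3a/2\le g\le5a/2$. If $1\le|S_\sigma|\le3$, we have $|f|\ge3a/4$. Otherwise $|s\pm g|\ge a/4$. The conditions on the two outer intervals, where $S_\sigma=0$, also hold with slack at least $a/4$.

At slot boundaries, $\zeta$ lies in the strip. During a slot with $\sigma_j=1$, it stays in $\operatorname{Re}\zeta>-1$ and winds once around $1$, as in Part 2. During a slot with $\sigma_j=-1$, it stays in $\operatorname{Re}\zeta<1$ and winds once around $-1$. By van Kampen's theorem, these two loops freely generate $\pi_1(\mathbb C\setminus\{-1,1\})$. The $2^K$ outputs thus lie in different path components of $\mathcal Y$, and $b\ge K$. ∎

### D. The Until Operator

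Theorem 3 shows that Theorem 2 does not extend to singleton intervals. It does not extend to until either.

**Theorem 5.** If $r_2<\infty$, there is a formula without singleton intervals for which every affine $\varepsilon$-encoding has $\Omega(\varepsilon^{-1/r_1})$ binary variables.

*Proof.* By Theorem 4, we may assume $r_1<r_2$. Take $f,s,V$ as in its proof, and consider
$$\mathrm G_{[1,1+\eta]}\Big(f>s\ \vee\ (f<3s)\,\mathrm U_{[0,2\eta]}\big((f>s)\,\mathrm U_{[0,2\eta]}(f>5s)\big)\Big). \tag{7}$$
Use $K=\Omega(\varepsilon^{-1/r_1})$ slots filling $[1,1+\eta]$. Append the letter $\sigma_K=1$ to each $\sigma\in\{0,1\}^K$. This time we track $f=2aS_\sigma$, which by Lemma 5 contributes $O(a\eta)$ to $s$. Add $a\bar y$, where the baseline has $(f,s)=(0,1)$ at time $1$. For small $\eta$, the resulting outputs satisfy
$$|f-ks-a(2S_\sigma-k)|\le a/2\quad\text{on }[1,1+2\eta],\qquad k=1,3,5. \tag{8}$$

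Each output satisfies (7) with margin $a/2$. Indeed, let $t\in[1,1+\eta]$. If $S_\sigma(t)\ge1$, then $f>s$ at $t$. Otherwise, let $t'$ be the first later time with $S_\sigma=1$, which exists because of the appended bump. Then $f<3s$ on $[t,t']$. From $t'$ to the next peak we have $f>s$, and at that peak $f>5s$. Both times are at most $1+2\eta$.

Now take the midpoint of two outputs whose words differ at $j$. On slot $j$ it satisfies (8), with $2S_\sigma$ replaced by a bump of height $4$. Thus $f<s$ at both ends of the slot, $f>3s$ at the peak, and $f<5s$ throughout.

At the start of the slot, (7) therefore requires the outer until. Its witness must precede the peak, so the witness of the inner until must precede the end of the slot. But $f>5s$ holds nowhere in the slot. The midpoint violates (7), and all the inequalities used have slack $a/2$. Lemma 4 gives $b\ge K$. ∎

### E. Methods Other Than Encodings

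An encoding with $b$ binary variables and affine execution reduces optimization of a convex cost to $2^b$ convex problems. For the full syntax, the resulting exponent is unavoidable for any deterministic black-box method. The argument hides a minimizer by deleting pieces of a convex function, as in lower bounds for mixed-integer convex optimization [15].

**Theorem 6.** There is a formula with the following property. Suppose a deterministic algorithm accesses a convex 1-Lipschitz cost $J$ through an oracle for values and subgradients, and always returns a satisfying output whose cost is at most the right side of (3). Then it makes $2^{\Omega(\varepsilon^{-1/r_1})}$ queries in the worst case.

*Proof.* Let $f$ have relative degree $r_1$ and satisfy $|f(y)|\le|y|$. Put $w_0(t)=f(t)$ and $w_1(t)=f(t+1)$, and take
$$\mathrm G_{[1,2]}\big(f>0\vee\mathrm G_{[1,1]}(f>0)\big).$$
Divide $[1,2]$ into $K=\Omega(\varepsilon^{-1/r_1})$ slots, and let $t_j$ be a peak time of the bump in slot $j$. For $\sigma\in\{0,1\}^K$, define $l_\sigma(y)=K^{-1}\sum_jw_{\sigma_j}(t_j)$. Put $J_*=\max_\sigma l_\sigma$, which is positive on every satisfying signal.

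Call two words *close* if they agree in more than $3K/4$ positions. Let $J_\sigma$ be the maximum of $l_{\sigma'}$ over the words $\sigma'$ not close to $\sigma$. These costs are convex and 1-Lipschitz.

Given $\sigma$, start from $f=\varepsilon\omega$ and subtract the bump $2\varepsilon\phi$ from $w_{1-\sigma_j}$ in each slot $j$. The output is admissible by (5) and has robustness $\varepsilon$. At $t_j$ we have $w_{\sigma_j}=\varepsilon$ and $w_{1-\sigma_j}=-7\varepsilon$. Hence $J_\sigma\le\frac34\varepsilon-\frac74\varepsilon=-\varepsilon$ at this output, and the algorithm must achieve $J_\sigma\le0$.

Answer each query $y$ by $J_*(y)$ and a maximizing functional $l_{\sigma(y)}$. Choose a maximizing word for the returned output as well. By Hoeffding's inequality, at most a fraction $e^{-K/8}$ of all words are close to a given word. If fewer than $e^{K/8}-1$ queries are made, some $\sigma$ is close to none of the chosen words. All answers are then valid for $J_\sigma$, and the returned output has $J_\sigma=J_*>0$. This is a contradiction. ∎

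### F. The Hierarchical Scheme

The MILP of [1, Section IV-C] requires a predicate that holds at a sampling instant before the horizon to hold throughout the next sampling interval. This alone limits its accuracy.

**Proposition 1.** There is a window formula for which that MILP can be an $\varepsilon$-encoding only if $\tau=O(\varepsilon)$, whatever the polynomial degree and the discrete-time model. As written, it then has $\Omega(1/\varepsilon)$ binary variables.

*Proof.* Let $f$ be as in Theorem 6. For a small constant $v>0$, take $\mathrm G_{[0,1]}(f<v)\wedge\mathrm G_{[0,2]}\mathrm{True}$. The signal $f=(vt-\varepsilon)\omega(t)$ is admissible by Lemma 5 and has robustness $\varepsilon$. Every output within $\varepsilon$ of it has $f\ge v$ at time $1+2\varepsilon/v$. The MILP enforces $f<v$ on $[1,1+\tau]$, so $\tau<2\varepsilon/v$. ∎

## VI. Examples

The table lists the optimal worst-case orders for affine $\varepsilon$-encodings. Its first row is the robot of [1, Section VI].

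| System | Outputs in predicates | $(r_1,r_2)$ | All formulas | Window formulas |
|---|---|---|---|---|
| Double integrator | position, velocity | $(1,2)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| Double integrator | position | $(2,\infty)$ | $\varepsilon^{-1/2}$ | $\log(1/\varepsilon)$ |
| Planar double integrator | positions | $(2,2)$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Planar double integrator | positions, velocities | $(1,1)$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |

For that robot, admitting until squares the worst-case number of binary variables. Formula (7) shows this, with $f$ the velocity and $s$ the position. The particular task in [1, Section VI] is easier. Its positive form has no disjunction, so $O(\log(1/\varepsilon))$ binary variables suffice by Lemma 3.

Every single-input system has $r_2\ge2$. All its window formulas therefore have $\varepsilon$-encodings with $O(\varepsilon^{-1/2})$ binary variables, even when the predicates involve the full state.

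## VII. Conclusion

We determined the worst-case number of binary variables in sound encodings that approximate all robustly satisfying outputs of a continuous-time linear system. For the full STL syntax, the exponent is set by the first index at which the Markov parameters have rank at least one. For window formulas with affine execution, it is set by the first index at which their joint rank reaches two.

The results are asymptotic for a fixed instance, and fewer binary variables need not mean shorter solver times. Two restricted cases remain undetermined: formulas with until but without singleton intervals when $r_2=\infty$, and nonaffine encodings of window formulas when $r_3=\infty$.

## Appendix

The following is a finite-horizon form of classical system inversion [16].

**Lemma 5.** Let $x_0=0$. Suppose that $PCA^kBV=0$ for $k<r-1$, and that $D=PCA^{r-1}BV$ is square and invertible. For every smooth $w$ that vanishes near $0$, there is an input $u=Vv$ with $Py=w$ and $\|u\|\le c\|w^{(r)}\|$. For $g=\gamma^\top y$, the following also hold.

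1. If $\gamma^\top CA^kBV=0$ for all $k<r$, then $|g(t)|\le c\int_0^t|w|$.
2. If $w$ is scalar and $g$ has relative degree $r-d$ along $V$, with $d\ge1$, then $\|g-\kappa w^{(d)}\|\le c\max_{j<d}\|w^{(j)}\|$ for a constant $\kappa\ne0$.

The constants do not depend on $w$ and are uniform over bounded horizons.

*Proof.* We have $(Py)^{(r)}=PCA^rx+Dv$. The feedback $v=D^{-1}(w^{(r)}-PCA^rx)$ gives $(Py)^{(r)}=w^{(r)}$. The lower derivatives agree at $0$, so $Py=w$. Gronwall's inequality gives the bound on $u$.

The transfer function from $w$ to $g$ is
$$\gamma^\top C(\lambda I-A)^{-1}BV\,\big[PC(\lambda I-A)^{-1}BV\big]^{-1}.$$
Its last factor is $\lambda^r(D^{-1}+O(\lambda^{-1}))$ as $\lambda\to\infty$. In the first case, the product is strictly proper, so $g$ is the convolution of $w$ with a locally bounded kernel. In the second case, the product is a polynomial of degree $d$, with leading coefficient $\kappa\ne0$, plus a strictly proper function. Both estimates follow. ∎
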